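# THE HIGHER PEARCEY KERNELS ARE NOT POSITIVE: A CLASSIFICATION OF KERNELS WITH A POLYNOMIAL PHASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study double contour integral kernels whose phase is a polynomial of degree $d\ge3$. They include the Airy and Pearcey kernels, and the higher Pearcey kernels which Brézin and Hikami obtained from a complex external source. We prove that each higher Pearcey kernel, with arbitrary real lower-order terms in the phase, has a correlation function that takes negative values. It is therefore not the scaling limit of any probability ensemble. We then allow any complex polynomial and any two non-crossing contours, with the standard normalization of the integral. Up to elementary equivalences, a nonzero kernel defines a point process if and only if it is a Hermitian kernel of the Airy hierarchy or the Pearcey kernel. In particular, no choice of non-crossing contours turns the quintic kernel of Adler, Ferrari and van Moerbeke into a new process.

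## I. INTRODUCTION

The subject of this paper is the family of kernels

$$K(x,y)=\frac1{(2\pi i)^2}\int_\gamma ds\int_{\gamma'}du\;\frac{e^{S(s)-S(u)-sx+uy}}{s-u},\tag{1.1}$$

where $S$ is a polynomial of degree $d\ge3$. We say that $K$ *defines a point process* if the determinants

$$R_n(x_1,\dots,x_n)=\det[K(x_i,x_j)]_{i,j=1}^n\tag{1.2}$$

are the correlation functions of a random configuration of points on $\mathbb R$. For $d=3$ the family contains the Airy kernel. For $d=4$ it contains the Pearcey kernel, which Brézin and Hikami [1] discovered where a gap closes in the spectrum of a Gaussian matrix with an external source. That kernel has since been derived rigorously [2,3] and proved universal for complex Wigner-type matrices [4].

Brézin and Hikami also obtained a multi-critical kernel of each even degree $d\ge6$. They needed complex source eigenvalues, so their weight at finite size is not positive. This leaves open whether the limit is positive and could be reached from some other, genuine ensemble.

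The question has returned several times. Tracy and Widom [2] derived these singularities from what they call a fictitious Brownian model. Adler, Ferrari and van Moerbeke [5, Conjecture 1.7] proposed a kernel of degree five for two Pearcey cusps that touch. They noted that it was unknown whether a suitable choice of contours makes its Fredholm determinant a probability. The physical meaning of the related $(p,1)$ string-equation kernels is listed as an open problem in [6], and the higher Pearcey kernels are studied in [7] as limits for random partitions.

Results that exclude higher singularities within a given class of models [8,9] do not decide the matter. The higher Airy kernels do not arise in those models either, yet they describe genuine systems of fermions and partitions [10–12]. They are Hermitian, and so fall under the criterion of Macchi and Soshnikov [13]. That criterion extends to $J$-Hermitian kernels [14], but not to general ones.

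Here we decide the question for every $S$ and all non-crossing contours. The main step is that positivity of the $R_n$ bounds the number of non-real zeros of certain Fourier integrals (Section IV), and that this bound fails from degree five on (Section V).

Three known ideas guided the proof. Averages of ratios of characteristic polynomials are determinants [15,16]. Inserting characteristic polynomials shifts the couplings of a Kontsevich-type model [17]. Finally, the Fourier transform of $e^{-t^{2r}}$ has only real zeros [18], but for $r\ge3$ this property is lost after multiplication by a sufficiently narrow Gaussian [19]. We prove directly the versions that we need.

## II. KERNELS WITH A POLYNOMIAL PHASE

Put $p=d-1$. After a dilation of $x$ we may assume

$$S'(s)=\sum_{j=0}^p\sigma_js^j,\qquad \sigma:=\sigma_p,\qquad|\sigma|=1 .$$

For real $k\in(-d,d]$, let $L_k$ be the outgoing ray of argument $\theta_k=\pi k/d$. We call $k$ a *valley* if $\sigma e^{i\pi k}=-1$, and a *hill* if $\sigma e^{i\pi k}=1$.

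The contour $\gamma$ is a finite union of oriented paths from infinity to infinity, which follow valley rays outside a large disc. The contour $\gamma'$ is defined likewise with hill rays. Up to deformation, a contour is $\sum n_kL_k$ with integers $n_k$ of sum zero. The $k$ with $n_k\ne0$ are its *ends*. We always assume that $\gamma$ and $\gamma'$ are disjoint; contours that touch without crossing are pulled apart.

The entire functions

$$\phi(z)=\int_\gamma\frac{ds}{2\pi i}\,e^{S(s)-sz},\qquad\psi(z)=\int_{\gamma'}\frac{du}{2\pi i}\,e^{-S(u)+uz}$$

satisfy

$$S'(-\partial)\phi=z\phi,\qquad S'(\partial)\psi=z\psi.\tag{2.1}$$

Applying $\partial_s+\partial_u$ to the integrand of (1.1) gives

$$(x-y)K(x,y)=[\phi,\psi](x,y):=\sum_{a+b\le p-1}\sigma_{a+b+1}\,(-\partial)^a\phi(x)\,\partial^b\psi(y).\tag{2.2}$$

This is the form found in [1] for $d=4$ and $d=6$. It shows that $K$ depends on the contours only through the integers $n_k$. The density $\rho(x)=K(x,x)$ satisfies

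$$\rho'=-\phi\psi.\tag{2.3}$$

The following operations preserve the family and the property of defining a point process. We call kernels related by them *equivalent*.

- A real affine change of $x$.
- A complex translation of $s$, which multiplies $K$ by $e^{c(x-y)}$.
- *Reflection*, $K(x,y)\to K(-x,-y)$. It replaces $S$ by $S(-s)$ and rotates both contours by $\pi$, reversing one orientation.
- *Transposition*, $K(x,y)\to K(y,x)$. It replaces $S$ by $-S(-s)$, exchanges the contours and rotates them by $\pi$.

The last two change the modulus of an end from $|k|$ to $d-|k|$.

If $\sigma=\pm1$, the hills and valleys are integers, and we put $V_k=L_k-L_{-k}$, with $V_0=V_d=0$. For a valley $k$ with $1\le k\le p$, let $K_k^\pm$ be the kernel with $\gamma=V_k$ and $\gamma'=\pm V_{k\pm1}$. We call

$$K=K_k^++K_k^-,\qquad S\text{ real},\quad 2\le k\le p-1,\tag{2.4}$$

a *two-sided kernel*. The Pearcey kernel is the case $S=-s^4/4+\tau s^2/2$, $k=2$, with $\tau$ real. The multi-critical kernels of [1, Section V] are the case of even $d\ge6$, with $k=d/2$ and $S(it)=-t^d/d$.

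**Theorem 1.** *Every two-sided kernel of degree $d\ge5$ has a correlation function $R_n$ that takes negative values.*

**Theorem 2.** *Let $S$ be a complex polynomial of degree $d\ge3$, let $\gamma,\gamma'$ be disjoint contours as above, and suppose $K\not\equiv0$. Then $K$ defines a point process if and only if it is equivalent to one of the following:*

*(A) a kernel of the Airy hierarchy, that is, $K^+_{p/2}$ with $p$ even, $p/2$ a valley, and $S(it)$ purely imaginary for real $t$;*

*(B) a Pearcey kernel.*

Both theorems extend to gap probabilities (Appendix B). In particular, a kernel of Theorem 1 cannot describe the limit of any sequence of point processes, either through correlation functions or through gap probabilities. For $d=5$, Theorem 2 leaves only case (A), whose process has a last particle. With non-crossing contours, the quintic kernel of [5] therefore gives no process with infinitely many particles on both sides.

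We now record the saddle-point tools. Let $h(v)=\sigma v^d/d-\zeta v$ with $\zeta\neq0$. A contour *passes over* a saddle $v_0$ of $h$ if it can be deformed into finitely many paths with these properties: $\operatorname{Re}h$ attains its maximum only at $v_0$; $\operatorname{Re}h\le-c|v|^d$ at infinity; and exactly one path goes through $v_0$, from one descent sector to the opposite one.

**Lemma 1.** *Let $l$ be a hill. If $\sigma v_0^p=\zeta$ and $|\arg v_0-\theta_l|<\pi/p$, then $C_l:=L_{l+1}-L_{l-1}$ passes over $v_0$.*

The proof is in Appendix A. The lemma also applies to $-h$, with hills and valleys exchanged.

We use Laplace's method in a form that allows small perturbations. Suppose that a contour passes over $v_0$. Let $W$ be entire, with $|W(v)|\le e^{\delta\Lambda(1+|v|^d)}$, and suppose that $W=e^{\Lambda\tilde h}$ with $|\tilde h|\le\delta$ on a fixed disc about $v_0$. If $\delta$ is small enough, then as $\Lambda\to\infty$,

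$$\int We^{\Lambda h}dv=W(v_*)e^{\Lambda h(v_*)}\left(\frac{-2\pi}{\Lambda\,(h+\tilde h)''(v_*)}\right)^{1/2}\big(1+O(\Lambda^{-1})\big),\tag{2.5}$$

where $v_*$ is the critical point of $h+\tilde h$ near $v_0$. Indeed, a short piece of the path can be moved to go through $v_*$, and the rest is exponentially smaller. The estimate is uniform in $W$ and locally uniform in $\zeta$.

For $z\to\infty$, take $s=|z|^{1/p}v$ and $\Lambda=|z|^{d/p}$, and put the lower terms of $S$ into $W$. Each contour $C_l$ then contributes to $(-\partial)^a\phi$ a nonzero constant times

$$s^aS''(s)^{-1/2}e^{E(z)}(1+o(1)),\qquad E(z)=S(s)-sz,\quad E'=-s,\tag{2.6}$$

where $s$ is the root of $S'(s)=z$ selected by Lemma 1. Contributions to $\partial^a\psi$ have the same form with $e^{-E}$. We write $\eta=(p-1)/2p$, so that $|S''(s)|^{-1/2}\asymp|z|^{-\eta}$.

## III. THE TWO-SIDED KERNELS

In Sections III–V, $K$ is a two-sided kernel, so $\sigma=(-1)^{k-1}$. We denote the upper half-plane by $\mathbb H$ and put $\langle z\rangle=1+|z|$.

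Let $\Gamma=L_{k+1}-L_{k-1}$, and define

$$\chi_+(w)=-\int_\Gamma e^{-S(u)+uw}du,\qquad\chi_-(w)=\overline{\chi_+(\bar w)} .$$

Both solve the equation for $\psi$ in (2.1), and $\psi=(\chi_--\chi_+)/2\pi i$. Moreover,

$$[\phi,\chi_\pm](z,z)=1.\tag{3.1}$$

To see this, put $f=e^{S(s)-S(u)-(s-u)z}$. Then

$$\frac{S'(s)-S'(u)}{s-u}\,f\,ds\wedge du=-d\Big(f\,\frac{d(s-u)}{s-u}\Big).$$

The contours $V_k$ and $\Gamma$ cross once. At the crossing $f=1$, and $s-u$ has winding number $-1$ around it. By Stokes' theorem the integral over $V_k\times\Gamma$ is $-2\pi i$, which gives (3.1).

We set

$$A_\pm(z,w)=\frac{[\phi,\chi_\pm](z,w)}{z-w},\qquad\text{so that}\quad K=\frac{A_--A_+}{2\pi i}.\tag{3.2}$$

By (3.1), $A_\pm(z,w)-1/(z-w)$ is entire in both variables. For non-real $w$ we write $\chi(w)$ and $A(z,w)$, the sign being that of $\operatorname{Im}w$.

For nonzero $\zeta\in\overline{\mathbb H}$, put

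$$v(\zeta)=|\zeta|^{1/p}e^{i\alpha},\qquad\alpha=\frac{\arg\zeta+\pi(k-1)}p .$$

**Lemma 2.** *For $\zeta\in\mathbb H$, both $V_k$ (with phase $h$) and $\Gamma$ (with phase $-h$) pass over $v(\zeta)$. For real $\zeta\ne0$ the same holds, except that $V_k$ also goes through the equally high saddle $\overline{v(\zeta)}$.*

*Proof.* The angle $\alpha$ lies in $[\pi(k-1)/p,\pi k/p]$, and $\theta_k$ is interior to this interval. Hence Lemma 1 applies to $\Gamma$.

For $V_k$, the symmetry $v\to-\bar v$ allows us to assume $\alpha\le\theta_k$. Write $V_k=\sum_{j=0}^{k-1}C_{k-1-2j}$ and $\alpha_j=\alpha-2\pi j/p$. Since

$$-\frac{\pi(k-1)}{pd}\le\alpha_j-\theta_{k-1-2j}\le\frac\pi d,$$

the $j$-th contour passes over the saddle of argument $\alpha_j$. At that saddle,

$$\operatorname{Re}h=-\frac pd|\zeta|^{d/p}\cos(\arg\zeta+\alpha_j).$$

Now $\arg\zeta+\alpha=d\alpha-\pi(k-1)\le\pi$, and $-\alpha\le\alpha_j<\alpha$ for $j\ge1$. So the saddle $j=0$ is strictly the highest, except when $\arg\zeta=0$, where it ties with $j=k-1$. ∎

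For large $z\in\overline{\mathbb H}$, let $s(z)\sim v(z)$ be the corresponding root of $S'(s)=z$, and let $U=\operatorname{Re}E$. Extend these by $s(\bar z)=\overline{s(z)}$ and $U(\bar z)=U(z)$ for $z\in\mathbb H$, and put $U=0$ on the remaining disc. By (2.6), on each closed half-plane,

$$|\phi^{(a)}(z)|\le C_a\langle z\rangle^{a/p-\eta}e^{U(z)},\qquad|\chi^{(a)}(z)|\le C_a\langle z\rangle^{a/p-\eta}e^{-U(z)}.\tag{3.3}$$

The second saddle $\tilde s$ near the real axis does not spoil this bound. Indeed, $\operatorname{Re}(E-\tilde E)$ vanishes on the axis, and its derivative in $\operatorname{Im}z$ is $\operatorname{Im}(s-\tilde s)>0$.

As $z\to\infty$ in closed sectors that avoid the real axis, (2.6) also gives

$$\frac{(-\partial)^a\phi(z)}{\phi(z)}\sim s(z)^a,\qquad\frac{\partial^a\chi(z)}{\chi(z)}\sim s(z)^a.\tag{3.4}$$

For real $x,y$ we have

$$|K(x,y)|\le C\langle x\rangle^{1/p}e^{U(x)-U(y)}.\tag{3.5}$$

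Indeed, (3.3) bounds the bracket in (2.2) by $C\langle x-y\rangle^{\eta}e^{U(x)-U(y)}$, which suffices when $|x-y|\ge\langle x\rangle^{-1/p}$. For closer points, $U(x)-U(y)$ is bounded, and the bracket vanishes at $y=x$ and has $y$-derivative $O(\langle x\rangle^{1/p})$.

Finally, let $x\to\pm\infty$, and put $\ell=|x|^{-1/p}$ and $v=v(\pm1)=e^{i\alpha}$. Insert (2.6) in $[\phi,\chi_+](x+\ell t,x+\ell t')$. The saddle $\bar v$ of $\phi$ drops out in the limit, because $\sum_{a+b=p-1}\bar v^av^b=0$. The limit is therefore $e^{-v(t-t')}$, the constant being fixed by (3.1). By (2.1) the convergence is locally uniform in complex $t,t'$. Hence

$$\ell K(x+\ell t,x+\ell t')\to e^{-(t-t')\cos\alpha}\,\frac{\sin\big((t-t')\sin\alpha\big)}{\pi(t-t')}.\tag{3.6}$$

Thus a two-sided kernel has density of order $|x|^{1/p}$ on both sides, and far from the origin it is locally a sine kernel. The failure of positivity is not visible in this limit.

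## IV. A CONSEQUENCE OF POSITIVITY

Let $z_1,\dots,z_N$ and $w_1,\dots,w_N$ be disjoint lists of non-real numbers, each invariant under conjugation, and let

$$g(x)=\prod_{j=1}^N\frac{x-z_j}{x-w_j}.$$

We call $g$ *singular* if $\det[A(z_i,w_j)]=0$. A point listed several times is represented in this matrix by successive derivatives of $A$. In the classical ensembles, such a determinant is proportional to the average of the product of $g$ over the eigenvalues [15,16]. We need only the following weak form of this fact.

**Lemma 3.** *If there is a singular $g$ with $g\ge1$ on $\mathbb R$, then some $R_n$ takes negative values.*

*Proof.* Let $G$ be meromorphic with finitely many poles, all non-real, and suppose that $G(y)=O(|y|^{\eta-1}e^{U(y)})$ at infinity. For fixed real $x$, (3.3) gives $A(x,y)G(y)=O(|y|^{-1-1/p})$.

In $\int K(x,y)G(y)dy$, let the path pass just above $x$, and use (3.2). Close the term $A_+$ in the upper half-plane and the term $A_-$ in the lower one. The pole $y=x$ contributes $G(x)$, so

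$$\int_{\mathbb R}K(x,y)G(y)\,dy=G(x)-\sum_{w\notin\mathbb R}\operatorname*{Res}_{y=w}A(x,y)G(y).\tag{4.1}$$

If $G$ is entire, this says $KG=G$. If $G(y)=\partial_w^rA(y,w)$, whose principal part is $r!/(y-w)^{r+1}$, it says $KG=0$.

Since $g$ is singular, some nontrivial combination $f$ of the functions $A(\cdot,w_j)$ vanishes at all the $z_i$, with multiplicity. Here $w$-derivatives are used at repeated points. The principal parts show that $f\not\equiv0$. The function $F=f/g$ is entire, and both $f$ and $F$ have the required growth. Thus $Kf=0$ and $KF=F$, that is,

$$F(x)+\int K(x,y)\,(g(y)-1)\,F(y)\,dy=0.\tag{4.2}$$

Because $g\ge1$ and $g(\infty)=1$, we have $g-1=O(x^{-2})$. So the measure $(g(y)-1)\langle y\rangle^{1/p}dy$ is finite. By (3.5), the kernel $\langle x\rangle^{-1/p}e^{-U(x)}K(x,y)e^{U(y)}$ is bounded. By (4.2), the homogeneous Fredholm equation for this kernel and this measure has the nonzero bounded solution $\langle x\rangle^{-1/p}e^{-U}F$. Its Fredholm determinant therefore vanishes:

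$$1+\sum_{n\ge1}\frac1{n!}\int R_n(x_1,\dots,x_n)\prod_{i=1}^n(g(x_i)-1)\,dx_i=0 .$$

The $R_n$ are real, and they cannot all be nonnegative. ∎

**Proposition 4.** *Suppose that all the $R_n$ are nonnegative. Then, for every real polynomial $q\neq0$, each of the functions $q(-\partial)\phi$ and $q(\partial)\chi_+$ has at most $\frac12\deg q$ zeros in $\mathbb H$, counted with multiplicity.*

*Proof.* By (3.4), neither function vanishes identically. Suppose first that $f_0=q(-\partial)\phi$ has too many zeros. Choose a finite union $D\subset\mathbb H$ of disjoint closed discs that contains $n>\frac12\deg q$ zeros of $f_0$, with none on its boundary. We construct a singular $g\ge1$ in two steps.

*Step 1: replacing derivatives by distant poles.* For $r=pa+b$ with $0\le b<p$, put $\phi_r=z^a(-\partial)^b\phi$. By (2.1), $\partial\phi_r$ is a real combination of $\phi_0,\dots,\phi_{r+1}$. Hence $f_0=\sum_{r<2n}q_r\phi_r$ with real $q_r$.

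Expanding $1/(z-w)$ for $|z|<|w|$ gives

$$\frac{A(z,w)}{\chi(w)}=\sum_{r\ge0}\phi_r(z)e_r(w),\qquad e_{pa+b}(w)=-w^{-a-1}\sum_{j=0}^{p-1-b}\sigma_{b+j+1}\frac{\chi^{(j)}(w)}{\chi(w)} .$$

For large imaginary $w$, (3.4) gives $e_r(w)\sim-\sigma^as(w)^{-r-1}$. It also gives $|e_r(w)|\le C|w|^{-(r+1)/p}$, uniformly in $r$.

Let $w$ run over the $2n$ points $\pm ijX$, $1\le j\le n$, and consider the linear system

$$\sum_wc_we_r(w)=q_r,\qquad0\le r<2n .$$

As $X\to\infty$, the numbers $X^{-1/p}s(w)$ have distinct nonzero limits. After row $r$ is multiplied by $X^{(r+1)/p}$, the matrix therefore tends to an invertible matrix of Vandermonde type. So the solution is unique, with $c_w=O(X^{2n/p})$ and $c_{\bar w}=\overline{c_w}$. It follows that

$$f_1(z):=\sum_wc_w\frac{A(z,w)}{\chi(w)}=f_0(z)+O(X^{-1/p})$$

uniformly on $D$. Fix $X$ so large that the poles lie outside $D$, and that $f_1$ has $n$ zeros in $D$ and none on its boundary.

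For any $z_1,\dots,z_n\in D$, the function

$$g_1(x)=\prod_{j=1}^n\frac{|x-z_j|^2}{x^2+j^2X^2}$$

satisfies $\delta\le g_1\le1/\delta$ on $\mathbb R$, where $\delta\in(0,1)$ depends only on $D$, $n$ and $X$.

*Step 2: making $g\ge1$.* Let $\kappa^2=2/\delta$ and $t_0=n\max_D|z|$. For $|t|\le t_0$ and large $Y$, put $w_0=iY$, $z_0=t+i\kappa Y$, and

$$f_2(z)=f_1(z)+c\,\frac{A(z,w_0)}{\chi(w_0)}+\bar c\,\frac{A(z,\bar w_0)}{\chi(\bar w_0)} .$$

We choose $c$ so that $f_2(z_0)=0$. Multiply this equation by $Y^{1/p}/\phi(z_0)$. By (3.4), with $v=v(i)$, it becomes

$$c\Big(\frac1{\kappa^{1/p}v-v}+o(1)\Big)+\bar c\Big(\frac1{\kappa^{1/p}v-\bar v}+o(1)\Big)=O(1).$$

The two limiting coefficients have different moduli, since $v$ is not real. So $c$ is unique, bounded, and continuous in $t$. Consequently $f_2=f_1+O(Y^{-1/p})$ on $D$, uniformly in $t$.

For large $Y$, $f_2$ thus has $n$ zeros $z_1,\dots,z_n$ in $D$, and their sum is continuous in $t$. By the intermediate value theorem we can choose $t$ with $t+\sum_{j=1}^n\operatorname{Re}z_j=0$. Then $|(x-t)^2g_1(x)-x^2|\le C$ on $\mathbb R$, with $C$ independent of $Y$. For large $Y$ we obtain

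$$g(x):=g_1(x)\,\frac{(x-t)^2+\kappa^2Y^2}{x^2+Y^2}\ \ge\ \frac{x^2-C+2Y^2}{x^2+Y^2}\ \ge\ 1.\tag{4.3}$$

The function $f_2$ is a nontrivial combination of the $A(\cdot,w)$ over the $2n+2$ poles of $g$. Since $f_2(\bar z)=\overline{f_2(z)}$, it vanishes at all $2n+2$ zeros of $g$. Hence $g$ is singular, which contradicts Lemma 3.

For $q(\partial)\chi_+$, exchange the two arguments of $A$. The construction used only (2.1), (3.4), the form of the bracket and conjugation symmetry. All of these are symmetric under $(\phi,-\partial)\leftrightarrow(\chi,\partial)$. The prescribed points $\pm ijX,\pm iY$ are now the $z$'s, and the zeros obtained are the $w$'s. So the singular function is the reciprocal of the one in (4.3). This time take $\kappa^2=\delta/2$. The function in (4.3) is then at most $(x^2+C+Y^2/2)/(x^2+Y^2)\le1$, and Lemma 3 applies to its reciprocal. ∎

## V. THE MULTI-CRITICAL CASE

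We now assume $p\ge4$ and construct a polynomial $q$ that violates Proposition 4. For $\epsilon=\pm1$ let $\gamma_{+}=V_k$ and $\gamma_-=\Gamma$, and put

$$I_\mu(z)=\int_{\gamma_\epsilon}e^{\epsilon\,(S(s)+\mu s^2/2-sz)}\,ds .$$

By (2.6), applied to $S+\mu s^2/2$, this function is not identically zero.

**Lemma 5.** *For each $\epsilon$ there is $\mu>0$ such that $I_\mu$ has a zero in $\mathbb H$.*

For the kernels of [1] and $\epsilon=1$, this is a special case of Newman's theorem [19].

*Proof.* Suppose not. With $X=\mu^{1/(p-1)}$, the functions

$$u_\mu(\zeta)=X^{-d}\log|I_\mu(X^p\zeta)|$$

are then harmonic in $\mathbb H$. The substitution $s=Xv$ turns the exponent into

$$\epsilon X^d\Big[\sigma\frac{v^d}d+\frac{v^2}2-\zeta v+O\Big(\frac{1+|v|^p}X\Big)\Big].$$

So the $u_\mu$ are locally uniformly bounded above as $\mu\to\infty$. The limiting saddle equation is $P(v):=\sigma v^p+v=\zeta$.

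Let $\beta_0=\pi(k-1)/(p-1)\in(0,\pi)$ and $\beta_1=\beta_0\pm\pi/(p-1)$. Since $p\ge4$, we can choose the sign so that $0<\beta_1<\pi$. This is the only place where $d\ge5$ is used. For $r>0$,

$$P(re^{i\beta_0})=(r+r^p)e^{i\beta_0},\qquad P(re^{i\beta_1})=(r-r^p)e^{i\beta_1}.\tag{5.1}$$

Fix $\zeta_0$ of argument $\beta_0$ and large modulus. Then $v(\zeta_0)$ also has argument $\beta_0$, and on the scale $|\zeta_0|^{1/p}$ the term $v^2/2$ is a small perturbation. By Lemma 2 and (2.5), near $\zeta_0$,

$$u_\mu(\zeta)\to\epsilon\operatorname{Re}\big(\sigma G^d/d+G^2/2-\zeta G\big),$$

where $G(\zeta)$ is the root of $P(G)=\zeta$ close to $v(\zeta)$. By (5.1), $G(\zeta_0)$ has argument $\beta_0$.

By Harnack's principle, a subsequence of $u_\mu$ converges to a harmonic function $u$ on $\mathbb H$. Then $-2\epsilon\,\partial_\zeta u$ is a holomorphic extension of $G$ to all of $\mathbb H$. It satisfies $P(G)=\zeta$, hence $P'(G)G'=1$. So $G$ never takes a critical point of $P$ as a value.

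Follow the ray $\arg\zeta=\beta_0$ inwards. By (5.1) and uniqueness of lifts, $G$ stays on this ray and tends to $0$. Hence, on a half-disc about $0$, $G$ is the local inverse of $P$ at the origin.

Now follow the ray $\arg\zeta=\beta_1$ outwards. By (5.1), $G=re^{i\beta_1}$ with $r$ increasing, until it reaches the critical point $r=p^{-1/(p-1)}$. This happens at a point of $\mathbb H$, a contradiction. ∎

*Proof of Theorem 1.* Choose $\theta\in(\pi(k-1)/p,\pi k/p)$ with $\cos2\theta\ne0$. Let $\epsilon=-\operatorname{sgn}\cos2\theta$, take $\mu$ from Lemma 5, and put $\lambda=\mu/(2|\cos2\theta|)$. For a large integer $m$, let $T=(m/\lambda)^{1/2}$ and

$$q(s)=\Big(1-\frac{se^{-i\theta}}T\Big)^m\Big(1-\frac{se^{i\theta}}T\Big)^m,\qquad J(z)=\int_{\gamma_\epsilon}q(s)\,e^{\epsilon(S(s)-sz)}ds .$$

The polynomial $q$ is real, of degree $2m$. The function $J$ is a constant multiple of $q(-\partial)\phi$ or of $q(\partial)\chi_+$. By Proposition 4, it is enough to find $m+1$ zeros of $J$ in $\mathbb H$.

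*One zero at distance $O(T)$.* Put $\Delta=2\lambda T\cos\theta$. As $m\to\infty$,

$$q(s)e^{\Delta s}\to e^{-\lambda s^2\cos2\theta}=e^{\epsilon\mu s^2/2},\qquad|q(s)e^{\Delta s}|\le e^{\lambda|s|^2}.$$

The bound follows from $|(1-v)e^v|\le e^{|v|^2/2}$. By dominated convergence, $J(z-\epsilon\Delta)\to I_\mu(z)$ locally uniformly. Since $\Delta$ is real, Lemma 5 and Hurwitz's theorem give a zero of $J$ in $\mathbb H$ of modulus $O(T)$.

*$m$ zeros at distance of order $T^p$.* The point $\zeta_1=\sigma e^{ip\theta}$ lies in $\mathbb H$, and $v(\zeta_1)=e^{i\theta}$. Let $\zeta$ run over a small fixed circle about $\zeta_1$. Then $v(\zeta)$ winds once around $e^{i\theta}$.

In $J(T^p\zeta)$ put $s=Tv$. Apply (2.5) to the phase $\epsilon h$, with $\Lambda=T^d$ and

$$W(v)=q(Tv)\exp\big(\epsilon\,[S(Tv)-\sigma T^dv^d/d]\big).$$

We have $m=\lambda T^2=o(\Lambda)$, and $v(\zeta)$ stays away from the zeros $e^{\pm i\theta}$ of $W$. So the hypotheses of (2.5) hold with $\delta\to0$. Uniformly on the circle,

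$$J(T^p\zeta)^2=c_T\;q(Tv_*)^2\;e^{2\epsilon[S(Tv_*)-T^d\zeta v_*]}\;v(\zeta)^{1-p}\,(1+o(1)).$$

Here $c_T\ne0$ is a constant, and $v_*(\zeta)$ is continuous and tends uniformly to $v(\zeta)$. The factor $q(Tv_*)$ has winding number $m$. The last three factors have winding number zero. So $J(T^p\zeta)$ has $m$ zeros inside the circle.

For large $T$ these are different from the zero found first. This proves Theorem 1. ∎

## VI. ARBITRARY PHASE AND CONTOURS

We return to a complex $S$ and arbitrary disjoint contours, with $K\not\equiv0$. Each contour then has at least two ends. For large real $x$, put $\ell=|x|^{-1/p}$ and

$$\|f\|_x=\sum_{a<p}\ell^a|f^{(a)}(x)|,\qquad M(x)=\|\phi\|_x\|\psi\|_x .$$

**Lemma 6.** *Let $k$ be the largest modulus of an end of $\gamma$, and $k'$ the smallest modulus of an end of $\gamma'$. As $x\to+\infty$,*

$$\|\phi\|_x\asymp x^{-\eta}\sum e^{\operatorname{Re}E},\qquad\|\psi\|_x\asymp x^{-\eta}\sum e^{-\operatorname{Re}E}.$$

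*The first sum runs over one or both of the saddles in the directions $\pm\pi(k-1)/p$, and over both if both $\pm k$ are ends. The second runs over one or both of the saddles in the directions $\pm\pi k'/p$, and over both if both $\pm k'$ are ends. In particular,*

$$\log M(x)=\frac pd\,x^{d/p}\Big(\cos\frac{\pi k'}p-\cos\frac{\pi(k-1)}p+o(1)\Big).\tag{6.1}$$

*Proof.* Write $\gamma=\sum m_lC_l$, over the hills between its smallest and largest ends. Then $-p<l\le p$, the extreme coefficients are nonzero, and the largest $|l|$ is $k-1$.

By Lemma 1, $C_l$ passes over the saddle of direction $\pi l/p$, where $\operatorname{Re}E=-\frac pdx^{d/p}(\cos(\pi l/p)+o(1))$. So the terms with $|l|=k-1$ dominate. They cannot cancel in $\|\phi\|_x$, because the vectors $(1,v,\dots,v^{p-1})$ of distinct saddles are independent. The statement for $\psi$ follows by transposition. ∎

The behavior as $x\to-\infty$ follows by reflection.

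*Proof of Theorem 2.* Suppose that $K$ defines a point process. The density and the variance of the number of points in an interval $I$ are nonnegative:

$$\rho\ge0,\qquad\int_I\rho-\int_I\int_IK(x,y)K(y,x)\,dx\,dy\ge0.\tag{6.2}$$

**Step 1: $M$ grows at most polynomially.** By (2.1), the function $t\mapsto\phi(x+\ell t)/\|\phi\|_x$ solves a linear equation whose coefficients converge as $x\to\pm\infty$, and it has normalized initial data. These functions therefore form a normal family of entire functions with nonzero limits. The same holds for $\psi$.

By (2.3), there is then $x_0\in[x,x+\ell]$ with $\rho(x_0)\ge c\ell M(x)$. By (2.2) and Cauchy's estimates, within distance $O(\ell)$ of $(x,x)$,

$$K=O(|x|M(x)),\qquad\nabla K=O(|x|^{1+1/p}M(x)).\tag{6.3}$$

For $I=[x_0,x_0+|x|^{-3}]$ we thus have $K=\rho(x_0)(1+o(1))$ on $I\times I$. Then (6.2) gives $|I|\rho(x_0)\le2$, so

$$M(x)=O(|x|^4).\tag{6.4}$$

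**Step 2: the contours.** By (6.1), (6.4) and reflection,

$$\big||k|-|k'|\big|\le1\quad\text{for every end }k\text{ of }\gamma\text{ and every end }k'\text{ of }\gamma'.\tag{6.5}$$

Suppose that $\sigma\ne\pm1$. Then distinct ends of one contour have distinct moduli. Two ends of one contour with the same sign differ by at least $2$. By (6.5), they would force all ends of the other contour to have the same modulus, which is impossible.

So $\gamma$ has exactly two ends $k_+>0>-k_-$, and $\gamma'$ has exactly two ends $k'_+>0>-k'_-$. The differences $k'_+-k_+$ and $k'_--k_-$ are each $\pm1$. They are equal, since otherwise the ends interlace and the contours cross. Now (6.5) gives $k_+=k_-$, a contradiction.

Hence $\sigma=\pm1$, and all the differences in (6.5) equal $\pm1$. One of the contours therefore has all its ends of the same modulus. After transposition, $\gamma$ is a multiple of $V_k$, with $1\le k\le p$. Then $\gamma'$ is an integer combination of $V_{k+1}$, $V_{k-1}$ and $L_{k+1}-L_{k-1}$. The last of these is absent, because it alone has nonzero intersection number with $V_k$. Thus

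$$K=n_+K_k^++n_-K_k^-,\qquad n_\pm\in\mathbb Z .$$

We translate $s$ so that $\sigma_{p-1}=0$, and take $S(0)=0$.

Two observations will be used in both remaining steps. First, suppose that a polynomial $P$ satisfies $S'-P=\beta s^{p-1-\nu}+\text{lower terms}$, with $\beta\ne0$ and $1\le\nu\le p-1$. Then corresponding roots of $S'(s)=x$ and $P(\tilde s)=x$ satisfy

$$s-\tilde s\sim-\frac\beta{\sigma p}\,s^{-\nu}.\tag{6.6}$$

Second, suppose that at $+\infty$ or at $-\infty$ the same two saddles $s_\pm$ occur in Lemma 6 for both $\phi$ and $\psi$. Then $M\ge c|x|^{-1}\exp|\operatorname{Re}(E_+-E_-)|$. Since $E_\pm'=-s_\pm$, (6.4) rules out

$$\operatorname{Re}(s_+-s_-)\sim c\,|x|^{-\nu/p},\qquad c\neq0,\quad\nu<p.\tag{6.7}$$

**Step 3: both terms are present.** Here $n_+n_-\ne0$ and $2\le k\le p-1$. The second observation applies at both ends. The directions are $\pm\alpha$, with $\alpha=\pi(k-1)/p$ at $+\infty$ and $\alpha=\pi k/p$ at $-\infty$.

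Suppose that $S$ is not real, and apply (6.6) with $P(s)=\overline{S'(\bar s)}$. Then $\beta$ is imaginary, and the root corresponding to $s_+$ is $\overline{s_-}$. This gives (6.7), unless $\sin\nu\alpha=0$. But $\sin\nu\alpha$ cannot vanish for both values of $\alpha$, since $0<\nu<p$. So $S$ is real.

By (6.1) and (6.3), $K_k^+$ is negligible in the limit (3.6) at $+\infty$. Likewise $K_k^-$ is negligible at $-\infty$. The local limits of $K$ are therefore $n_-$ and $n_+$ times the sine kernels of (3.6). The inequalities (6.2) pass to these limits. On long intervals they give $n_\pm\ge0$ and $n_\pm-n_\pm^2\ge0$, so $n_+=n_-=1$.

Thus $K$ is a two-sided kernel, and Theorem 1 forces $d=4$. Then $k=2$ and $\sigma=-1$. A translation of $x$ removes the linear term of $S$, and we have case (B).

**Step 4: one term is present.** After reflection, $K=nK_k^+$ with $n\ne0$ and $1\le k\le p-1$. We absorb $n$ into $\psi$. At $+\infty$, $\phi$ has saddles $s_1^\pm$ and $\psi$ has saddles $s_2^\pm$, in the directions $\pm\alpha_1$ and $\pm\alpha_2$, where

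$$\alpha_1=\frac{\pi(k-1)}p,\qquad\alpha_2=\frac{\pi(k+1)}p,\qquad\lambda:=\cos\alpha_1-\cos\alpha_2>0 .$$

By Lemma 6, $M(x+\ell t)\le CM(x)e^{-\lambda t/2}$ for $t\ge0$. By (2.3) and (6.3), $\rho(x)=\int_x^\infty\phi\psi$.

Every sequence $x\to+\infty$ has a subsequence along which

$$\frac{(\phi\psi)(x+\ell t)}{M(x)}\to e^{-\lambda t}Q(t),$$

where $Q$ is a nonzero trigonometric polynomial with frequencies among $\pm\sin\alpha_1\pm\sin\alpha_2$. By dominated convergence and $\rho\ge0$, the nonzero trigonometric polynomial $e^{\lambda t}\int_t^\infty e^{-\lambda t'}Q(t')dt'$ is nonnegative. Its mean is therefore positive. Hence

$$\text{the constant term of every such }Q\text{ is positive}.\tag{6.8}$$

In particular $\sin\alpha_1=\sin\alpha_2$, which means $p=2k$.

Now let $P(s)=\overline{S'(-\bar s)}$. The roots of $P=x$ are the mirror images $-\bar s$ of the roots of $S'=x$. Suppose that $P\ne S'$, and let $\beta,\nu$ be as in (6.6).

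If $\nu$ is odd, consider $x\to-\infty$. Both $\phi$ and $\psi$ contain the saddles $s_\pm\sim\pm i|x|^{1/p}$. By (6.6), $2\operatorname{Re}s_\pm\sim-\beta s_\pm^{-\nu}/(\sigma p)$. These two quantities have opposite signs, which gives the excluded behavior (6.7).

If $\nu$ is even, then $\beta$ is real and $2\le\nu\le p-2$. At $+\infty$, the root corresponding to $s_1^\pm$ is $-\overline{s_2^\pm}$. Since $\sin\nu\alpha_1=\pm\sin(\pi\nu/p)\ne0$, (6.6) gives

$$\operatorname{Im}(s_1^\pm-s_2^\pm)\sim\pm c\,x^{-\nu/p},\qquad c\neq0 .$$

Let $B_\pm(x)$ be the product of the leading term of $\phi$ at $s_1^\pm$ and that of $\psi$ at $s_2^\pm$. By (2.6), the arguments of $B_+$ and $B_-$ are both unbounded. The constant term of $Q$ is the limit of $(B_++B_-)/M$.

The ratio $|B_+/B_-|$ has a limit in $[0,\infty]$, because the saddles have convergent expansions in powers of $x^{-1/p}$. Exchanging the signs if necessary, assume that this limit is at least $1$. Choose a sequence $x\to+\infty$ along which $B_+(x)$ is real and negative. The constant term of the resulting $Q$ has nonpositive real part, which contradicts (6.8).

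Hence $P=S'$, so $S(it)$ is purely imaginary. Let $\phi$ now be the function attached to $V_k$. The substitution $u=-\bar s$ shows that the function attached to $V_{k+1}$ is $\bar\phi$ on the real axis. So

$$K_k^+(x,y)=\int_0^\infty\phi(x+t)\,\overline{\phi(y+t)}\,dt .$$

Moving $V_k$ to the line $\operatorname{Re}s=\delta$ and letting $\delta\downarrow0$ shows that $2\pi\phi$ is the Fourier transform of the unimodular function $e^{S(it)}$. Convolution with $\phi$ is therefore unitary, and $K_k^+$ is a nonzero orthogonal projection with a continuous kernel.

By the Macchi–Soshnikov theorem [13], a Hermitian, locally trace class kernel defines a point process if and only if $0\le K\le1$. So $n=1$, and we have case (A).

The same theorem shows that the kernels (A) do define point processes, as is known [10,11]. The kernels (B) define point processes for every real $\tau$, as limits of non-intersecting Brownian motions [2]. ∎

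## VII. SUMMARY AND DISCUSSIONS

Among the kernels (1.1) with non-crossing contours, the Pearcey kernel is the only one that defines a process with infinitely many particles on both sides. The edge singularity has an infinite hierarchy of positive multi-critical versions in this family, and the closing of a gap has none. The loss of positivity noticed in [1] at finite size survives the scaling limit, and no tuning of the lower-order terms repairs it.

The polynomial $q$ of Section V suggests an interpretation. A large number of characteristic polynomials, inserted far from the singular point, is a positive weight on configurations. Near the singular point it acts like a change of the quadratic coupling in $S$, in the direction that opens the gap. A positive kernel would have to remain positive under an arbitrarily large change of this kind. For $d\ge5$ the change produces a complex branch point of the resolvent $G$, and this is impossible. For $d=4$ the argument can be read in the other direction: the Pearcey integrals satisfy the bound of Proposition 4 for every real $\tau$.

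The proof does not give the smallest $n$ for which $R_n$ takes negative values. It does not exclude ensembles whose density vanishes like $|x|^{1/5}$; it shows that their local statistics cannot be given by these kernels. We have not treated crossing contours, unequal non-integer weights on the two halves of $\gamma'$, the hard-edge hierarchy of [1, Section VI], or the $(p,q)$ kernels with $q>1$ of [6].

## APPENDIX A: PROOF OF LEMMA 1

Put $v=v_0y$ and $\beta=d(\arg v_0-\theta_l)$, so that $|\beta|<\pi+\pi/p$. Then

$$h(v)-h(v_0)=|v_0|^de^{i\beta}Z(y),\qquad Z(y)=\frac{y^d}d-y+\frac pd .$$

We first construct an inverse of $Z$. For $\operatorname{Re}Z>0$, the map $y\mapsto(dZ-p+dy)^{1/d}$ sends the half-plane $\operatorname{Re}y\ge1$ into itself, because $\operatorname{Re}(w^{1/d})\ge(\operatorname{Re}w)^{1/d}$ for $\operatorname{Re}w>0$. Its derivative has modulus at most $(1+d\operatorname{Re}Z)^{-p/d}<1$. Its fixed point $y(Z)$ is thus a holomorphic inverse of $Z(y)$ on the right half-plane. For $Z>0$ it is the real solution $y>1$.

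The nonzero critical values of $Z$ are $\frac pd(1-\omega)$, with $\omega^p=1$ and $\omega\neq1$. They lie in $|\arg Z|\le\pi/2-\pi/p$. Hence $y(Z)$ continues analytically to the sector $|\arg Z|<3\pi/2+\pi/p$ of the logarithmic surface. The expansions

$$y-1\sim(2Z/p)^{1/2}\quad(Z\to0),\qquad y\sim(dZ)^{1/d}\quad(Z\to\infty)$$

continue with it.

Since $|\beta|<\pi+\pi/p$, this sector contains directions $\nu_\pm$ with $|\beta+\nu_\pm\mp\pi|<\pi/2$. On the images of these two rays, $\operatorname{Re}(h(v)-h(v_0))=-c_\pm|Z|$ with $c_\pm>0$. The images leave $v_0$ in opposite descent sectors. They reach infinity in the directions $\theta_l+(\beta+\nu_\pm)/d$, which lie within $\pi/2d$ of $\theta_{l\pm1}$. Together they form the required deformation of $C_l$. ∎

## APPENDIX B: GAP PROBABILITIES

For a finite union $B$ of bounded intervals, let $\mathcal E(B)=\det(1-K)_{L^2(B)}$. Let $I_1,\dots,I_n$ be disjoint short intervals in a fixed compact set. The Fredholm series gives

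$$\sum_{J\subset\{1,\dots,n\}}(-1)^{|J|}\,\mathcal E\Big(\bigcup_{j\in J}I_j\Big)=\int_{I_1\times\dots\times I_n}R_n+O\Big(\max_j|I_j|\prod_j|I_j|\Big).$$

For the gap probabilities of a point process, the left side is the probability that every $I_j$ is occupied. If $\mathcal E$ is a pointwise limit of gap probabilities, the left side is therefore nonnegative, and all $R_n\ge0$. This is impossible for the kernels of Theorem 1.

Suppose now that $\mathcal E$ is itself the gap probability of a point process. Sum the identity over finer and finer partitions of $n$ disjoint intervals. By monotone convergence, the $R_n$ are the correlation functions of the set of its points. So Theorem 2 also classifies the kernels whose Fredholm determinants are gap probabilities.
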